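\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{How much non-monotonicity does the subgradient method need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the best accuracy that $N$ iterations of the projected subgradient method can guarantee when the increases of the objective function add up to at most $B$. For $L$-Lipschitz convex functions, initial distance $R$ and any $B\geq LR$, it is
\[
\frac{LR}{\sqrt N}+\frac{L^2R^2}{B\log^3(2+LR\sqrt N/B)}.
\]
The lower bound holds on one polyhedral function for all step sizes, even those chosen with full knowledge of the function. The upper bound is attained by a bisection line search. Thus the optimal rate requires a total increase of order $\sqrt N$, and with a bounded total increase the iteration complexity is $\exp(\Theta(\epsilon^{-1/3}))$. For strongly convex functions, in contrast, the rate $O(1/N)$ is attained with an arbitrarily small total increase.
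\end{abstract}

\section{Introduction}
The subgradient method \cite{Shor} is not a descent method, and standard monotone line searches can make it converge to a non-optimal point \cite{Wolfe,AO}. Non-monotone line searches \cite{GLL,ZH} relax the descent requirement. In their general form \cite{SS,GS}, the objective function may increase by a tolerance $\gamma_k$ at iteration $k$. On smooth problems this freedom is optional: the complexity bounds in \cite{GS} have the same order for zero and for summable tolerances.

Ferreira, Grapiglia, Santos and Souza \cite{FGSS} brought these tolerances to nonsmooth convex minimization. Their line search keeps the step size comparable to $\gamma_k$, and gives an error of order $(1+\sum_{k\le N}\gamma_k^2)/\sum_{k\le N}\gamma_{k+1}$. Prefixed step sizes proportional to $\gamma_k$ give the same bound. Two questions remain. Must an efficient subgradient method increase the objective function this much? And can a line search provably do better than prefixed step sizes that respect the same tolerances?

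We answer both questions. Suppose that the increases of $f$ during $N$ iterations add up to at most $B\geq LR$, where $L$ bounds the subgradients and $R$ bounds the initial distance to a solution. Theorems~\ref{th:upper} and~\ref{th:lower} show that the best worst-case error over all step size rules is, up to absolute constants,
\begin{equation}\label{eq:E}
{\cal E}(N,B):=\frac{LR}{\sqrt N}+\frac{L^2R^2}{B\log^3(2+LR\sqrt N/B)}.
\end{equation}
So the total tolerance of the sequence $\gamma_k=1/\sqrt k$ used in \cite{FGSS} is necessary for the optimal rate, up to a constant. For $\gamma_k=k^{-p}$ with $1/2<p\leq1$, a line search improves on the method of \cite{FGSS}, and on all prefixed step sizes respecting these tolerances, by a factor of order $\log^3N$. No rule gains more. For strongly convex functions this gain yields the rate $O(1/N)$ with a total tolerance independent of $N$ (Theorem~\ref{th:sc}), whereas the tolerances in \cite{FGSS} add up to order $\log N$.

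The first term of \eqref{eq:E} is the classical bound of Nemirovski and Yudin \cite{NY}. The constructions closest to ours are those of Harvey, Liaw, Plan and Randhawa \cite{HLPR}, Zamani and Glineur \cite{ZG}, and Kornowski and Shamir \cite{KS}. They fix the step sizes first, and then build a maximum of affine functions on which the last iterate is poor. Here the function is fixed first, and the bound concerns the best iterate under all step sizes. Our upper bound starts from an inequality of \cite{ZG}, which we use to show that a run of increasing values must contain long steps.

Section~\ref{sec:pre} fixes the notation and recalls the inequalities we need. Section~\ref{sec:alg} presents the line search and its complexity bounds. Section~\ref{sec:low} proves the matching lower bound, and Section~\ref{sec:con} discusses the scope of the results.

\section{Preliminaries}\label{sec:pre}
All logarithms are in base $2$. We consider the problem
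\[
\min f(x)\quad\mbox{s.t. } x\in{\cal C},
\]
where $f:\mathbb R^n\to\mathbb R$ is convex and ${\cal C}\subset\mathbb R^n$ is closed and convex. The optimal value is $f^*$, the projection onto ${\cal C}$ is ${\cal P}_{\cal C}$, and the initial point is $x_1\in{\cal C}$. We assume:
\begin{enumerate}
\item[(H1)] $\|s\|\leq L$ for all $x\in{\cal C}$ and $s\in\partial f(x)$;
\item[(H2)] there is a solution $x^*$ with $\|x_1-x^*\|\leq R$.
\end{enumerate}

\begin{definition}
A subgradient sequence is a sequence $x_{k+1}={\cal P}_{\cal C}(x_k-\alpha_ks_k)$ with $s_k\in\partial f(x_k)$ and $\alpha_k\geq0$. The ascent of step $k$ and the error after $N$ steps are
\[
a_k:=\max\{f(x_{k+1})-f(x_k),0\},\qquad e_N:=\min_{k\leq N+1}f(x_k)-f^*.
\]
\end{definition}

By (H1), $a_k\leq L^2\alpha_k$. Since the projection is nonexpansive,
\begin{equation}\label{eq:fejer}
\|x_{k+1}-z\|^2\leq\|x_k-z\|^2-2\alpha_k\langle s_k,x_k-z\rangle+L^2\alpha_k^2,\qquad z\in{\cal C}.
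\end{equation}
Taking $z=x^*$, using $\langle s_k,x_k-z\rangle\geq f(x_k)-f(z)$ and summing gives the usual estimate
\begin{equation}\label{eq:classic}
e_N\leq\frac{\|x_1-x^*\|^2+L^2\sum_{k\leq N}\alpha_k^2}{2\sum_{k\leq N}\alpha_k}.
\end{equation}
The next lemma is a limiting case of \cite[Lemma 2.1]{ZG}, written in terms of increments of $f$. We include its short proof.

\begin{lemma}\label{le:zg}
For every subgradient sequence and all weights $0\leq\mu_1\leq\dots\leq\mu_j$,
\[
2\sum_{l<k\leq j}\mu_l\mu_k\alpha_k\big(f(x_{l+1})-f(x_l)\big)\leq L^2\sum_{k\leq j}\mu_k^2\alpha_k^2.
\]
\end{lemma}
\begin{proof}
After discarding the indices with zero weight, we may assume $\mu_1>0$. Set $\mu_0=0$ and $z_k=\mu_k^{-1}\sum_{i\leq k}(\mu_i-\mu_{i-1})x_i\in{\cal C}$. By convexity,
\[
\mu_k\langle s_k,x_k-z_k\rangle\geq\sum_{i\leq k}(\mu_i-\mu_{i-1})\big(f(x_k)-f(x_i)\big)=\sum_{l<k}\mu_l\big(f(x_{l+1})-f(x_l)\big).
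\]
Multiply \eqref{eq:fejer}, with $z=z_k$, by $\mu_k^2$ and sum over $k\le j$. The squared norms telescope, because $x_1=z_1$ and $\mu_k(x_{k+1}-z_k)=\mu_{k+1}(x_{k+1}-z_{k+1})$ for $k<j$.
\end{proof}

\section{Subgradient method with climbing line search}\label{sec:alg}
The method first tries a step size $\bar\alpha_k$, which is not tied to the tolerance. If the resulting increase is too large, it shortens the step, but still spends at least half of the tolerance.

\medskip
\noindent{\bf Algorithm 1. Projected subgradient method with climbing line search}
\begin{description}
\item[Step 0.] Take positive sequences $(\gamma_k)$ and $(\bar\alpha_k)$ and a point $x_1\in{\cal C}$. Set $k=1$.
\item[Step 1.] Take any $s_k\in\partial f(x_k)$ and define $\varphi_k(\alpha):=f({\cal P}_{\cal C}(x_k-\alpha s_k))-f(x_k)$.
\item[Step 2.] If $\varphi_k(\bar\alpha_k)\leq\gamma_k$, set $\alpha_k=\bar\alpha_k$ (a \emph{full step}). Otherwise, find by bisection $\alpha_k\in(0,\bar\alpha_k)$ with $\gamma_k/2\leq\varphi_k(\alpha_k)\leq\gamma_k$ (a \emph{climbing step}).
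\item[Step 3.] Set $x_{k+1}={\cal P}_{\cal C}(x_k-\alpha_ks_k)$, increase $k$ by one and return to Step 1.
\end{description}

\begin{remark}
Two-sided tests on function values go back to Goldstein \cite{Gold}; see also the non-monotone equality line searches in \cite{Flat}. In Step 2 both bounds lie above the current value of $f$.
\end{remark}

We first check that Step 2 is well defined.

\begin{lemma}\label{le:wd}
The bisection stops after testing at most $2+\log(L^2\bar\alpha_k/\gamma_k)$ midpoints. Moreover, $a_k\leq\gamma_k$ and $\min\{\bar\alpha_k,\gamma_k/(2L^2)\}\leq\alpha_k\leq\bar\alpha_k$.
\end{lemma}
\begin{proof}
The function $\varphi_k$ is $L^2$-Lipschitz and $\varphi_k(0)=0$. Until it stops, the bisection keeps an interval with $\varphi_k<\gamma_k/2$ at the left end and $\varphi_k>\gamma_k$ at the right end. Such an interval is longer than $\gamma_k/(2L^2)$, which gives the first claim. The others follow from Step 2 and $\varphi_k(\alpha)\leq L^2\alpha$.
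\end{proof}

A single ascent of size $\eta$ needs a step size of at least $\eta/L^2$. The key fact is that $m$ consecutive ascents need more, by a factor of order $\log^3m$ on average.

\begin{lemma}\label{le:climb}
If $m$ consecutive steps of a subgradient sequence each have ascent at least $\eta>0$, then their step sizes add up to at least $2^{-24}\eta L^{-2}m\log^3(2m)$.
\end{lemma}
\begin{proof}
Set $h_k=L^2\alpha_k/\eta$, so that $h_k\geq1$ for these steps. By Lemma~\ref{le:zg}, on any interval of these steps and for any nonnegative nondecreasing weights,
\begin{equation}\label{eq:h}
2\sum_{l<k}\mu_l\mu_kh_k\leq\sum_k\mu_k^2h_k^2.
\end{equation}
We claim that the mean of $h_k$ over any interval of $2^S$ of these steps is at least $2^{-20}S^3$. The lemma follows from the claim. Indeed, it is trivial for $m\leq3$, and for $2^S\leq m<2^{S+1}$ with $S\geq2$ we have $2^S\geq m/2$ and $S\geq\frac12\log(2m)$.

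We prove the claim by induction on $S$. It holds for $S\leq100$ because $h_k\geq1$. Let $S>100$ and $\tau=2^{-20}S^3$. Number the steps of the interval $1,\dots,2^S$, and suppose that $\sum_kh_k<\tau2^S$. For integers $j$ and $r$ with $2^{S-1}<j\leq2^S$ and $S/2\leq r\leq S-1$, let $I_r(j)=\{j-2^r+1,\dots,j\}$. The induction hypothesis gives
\begin{equation}\label{eq:ind}
\sum_{k\in I_r(j)}h_k\geq\frac{\tau}{8}\,2^r.
\end{equation}

We first find an index $j$ for which many of these windows have a small sum of squares. Let $\lambda=64\tau/S$, and call $(j,r)$ \emph{bad} if $\sum_{k\in I_r(j)}h_k^2>\lambda^24^r$. A bad pair satisfies $\sum_{k\in I_r(j)}\min\{1,h_k^2\lambda^{-2}4^{-r}\}\geq1$. For fixed $r$, each $k$ lies in at most $2^r$ windows $I_r(j)$. Hence the number of bad pairs is at most
\[
\sum_k\sum_r\min\Big\{2^r,\frac{h_k^2}{\lambda^22^r}\Big\}\leq\sum_k\frac{4h_k}{\lambda}<\frac S8\,2^{S-1},
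\]
where the inner sum was split into two geometric series at $2^r=h_k/\lambda$. So some $j$ belongs to fewer than $S/8$ bad pairs. Fix this $j$ and write $I_r=I_r(j)$. Let $G$ be the set of those $r$ for which $(j,r)$ is not bad, and let $g=|G|$. Then $g-1\geq(S-1)/2-S/8-1\geq S/4$.

Now apply \eqref{eq:h} on $\{1,\dots,j\}$ with the nondecreasing weights $\mu_k=\sum_{r\in G}2^{-r}\mathbf 1_{I_r}(k)$. Since the windows are nested, the right side satisfies
\[
\sum_k\mu_k^2h_k^2=\sum_{r,r'\in G}2^{-r-r'}\sum_{k\in I_{\min\{r,r'\}}}h_k^2\leq\lambda^2\sum_{r,r'\in G}2^{-|r-r'|}\leq3g\lambda^2.
\]
On the left side, expand the weights and keep only the terms with $r>r'$, $l\in I_r\setminus I_{r'}$ and $k\in I_{r'}$. By \eqref{eq:ind},
\[
2\sum_{l<k}\mu_l\mu_kh_k\geq2\sum_{r,r'\in G,\ r>r'}\frac{2^r-2^{r'}}{2^r}\cdot\frac\tau8\geq\frac{g(g-1)\tau}{16}.
\]
Therefore $S\tau/64\leq3\lambda^2$, that is, $\tau\geq S^3/(3\cdot2^{18})$. This contradicts the definition of $\tau$.
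\end{proof}

For Algorithm 1 this has the following consequence.

\begin{lemma}\label{le:sum}
Let $1\leq m\leq K$ be integers and let $\gamma>0$. If $\gamma_k\geq\gamma$ and $L^2\bar\alpha_k\geq m^2\gamma$ during $K$ consecutive iterations of Algorithm 1, then their step sizes add up to at least $2^{-26}\gamma L^{-2}K\log^3(2m)$.
\end{lemma}
\begin{proof}
These iterations contain $\lfloor K/m\rfloor\geq K/(2m)$ disjoint intervals of length $m$. An interval made only of climbing steps contributes at least $2^{-25}\gamma L^{-2}m\log^3(2m)$, by Lemma~\ref{le:climb} with $\eta=\gamma/2$. An interval containing a full step contributes at least $m^2\gamma L^{-2}$, which is larger.
\end{proof}

\subsection{Convergence analysis}
We can now prove the upper half of \eqref{eq:E}.

\begin{theorem}\label{th:upper}
Let $N\geq1$ and $B\geq LR$. Run Algorithm 1 with $\gamma_k=B/N$ and $\bar\alpha_k=R/(L\sqrt N)$. Then $a_k\leq B/N$ for all $k$, and $e_N\leq2^{30}{\cal E}(N,B)$.
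\end{theorem}
\begin{proof}
The bound on $a_k$ is in Lemma~\ref{le:wd}. Let $u=LR\sqrt N/B=L^2\bar\alpha_k/\gamma_k$, and note that $u\leq\sqrt N$. If $u\leq1$, all steps are full and \eqref{eq:classic} gives $e_N\leq LR/\sqrt N$.

If $u>1$, take $m=\lfloor\sqrt u\rfloor$. Then $2+u\leq2+4m^2\leq(2m)^3$, so Lemma~\ref{le:sum} yields
\[
\sum_{k\leq N}\alpha_k\geq\frac{B\log^3(2+u)}{27\cdot2^{26}L^2}.
\]
By \eqref{eq:classic} and $\alpha_k\le\bar\alpha_k$, we have $e_N\leq R^2/(2\sum_{k\leq N}\alpha_k)+LR/(2\sqrt N)$, and the result follows.
\end{proof}

The same gain is available without knowledge of $L$, $R$ or $N$.

\begin{theorem}\label{th:any}
Let $1/2<q<p\leq1$. Run Algorithm 1 with $\gamma_k=k^{-p}$ and $\bar\alpha_k=k^{-q}$. Then
\[
e_N=O\Big(\frac1{N^{1-p}\log^3N}\Big)\quad\mbox{if }p<1,\qquad e_N=O\Big(\frac1{\log^4N}\Big)\quad\mbox{if }p=1,
\]
with constants depending only on $p$, $q$, $L$ and $R$.
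\end{theorem}
\begin{proof}
For all large $i$, Lemma~\ref{le:sum} applies to the iterations $2^{i-1}<k\leq2^i$ with $\gamma=2^{-pi}$ and $m=\lfloor2^{(p-q)i/4}\rfloor$. Their step sizes therefore add up to $\Omega(2^{(1-p)i}i^3)$. Sum over $i\leq\log N$ and use \eqref{eq:classic}, whose numerator is bounded because $q>1/2$.
\end{proof}

\begin{remark}\label{re:pre}
Prefixed step sizes that guarantee $a_k\leq\gamma_k$ for all problems and all choices of subgradients must satisfy $\alpha_k\leq\gamma_k/L^2$. To see this, take $f(x)=L|x|$, $x_1=0$, $s_1=\dots=s_{k-1}=0$ and $s_k=L$. The step sizes of \cite{FGSS} are also at most a constant times $\gamma_k$.

Now, if a rule guarantees $\sum_{k\leq N}\alpha_k\leq T$ with $T\geq R/(2L)$, then $e_N\geq R^2/(4T)$ for $f(x)=R|x|/(2T)$ and $x_1=R$. So all these methods have worst-case error $\Omega(1/\sum_{k\leq N}\gamma_k)$, and Theorem~\ref{th:any} improves on them by a factor of order $\log^3N$.
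\end{remark}

\subsection{Convergence analysis for strongly convex functions}
Let $f$ be $\sigma$-strongly convex with $\sigma>0$. Then $\langle s_k,x_k-x^*\rangle\geq\sigma\Delta_k$, where $\Delta_k:=\|x_k-x^*\|^2$. Together with (H1) and \eqref{eq:fejer}, this gives
\begin{equation}\label{eq:sc}
\Delta_1\leq L^2/\sigma^2,\qquad\Delta_{k+1}\leq(1-2\sigma\alpha_k)\Delta_k+L^2\alpha_k^2.
\end{equation}
Each reduction of $\Delta_k$ by a constant factor uses step sizes with sum of order $1/\sigma$. By Lemma~\ref{le:sum}, the tolerances spent on these reductions can be made to form a convergent series.

\begin{theorem}\label{th:sc}
Let $B>0$ and $J=\max\{2^9,\lceil(2^{27}L^2/(\sigma B))^{1/2}\rceil\}$. For every $N\geq2\cdot8^J$ there are parameters, depending only on $N$, $L$, $\sigma$ and $J$, with which Algorithm 1 reaches a point satisfying
\[
f(x_k)-f^*\leq5\cdot8^J\frac{L^2}{\sigma N}
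\]
within at most $N$ iterations, whose tolerances add up to at most $B$.
\end{theorem}
\begin{proof}
Let $J_1$ be the largest integer with $2\cdot8^{J_1}\leq N$. Run phases $j=J_1,J_1-1,\dots,J$. Phase $j$ has $N_j=\lfloor N/2^j\rfloor$ iterations, with the constant parameters
\[
\bar\alpha^{(j)}=\frac{8^j}{\sigma N}\leq\frac1{2\sigma},\qquad\gamma^{(j)}=\frac{2^{27}L^2}{\sigma j^3N_j}\leq\frac{2^{j+1}L^2}{\sigma N}.
\]
There are at most $N$ iterations in all. Since $\sum_{j\geq J}j^{-3}\leq J^{-2}$, the tolerances add up to at most $B$. Lemma~\ref{le:sum} applies to phase $j$ with $m=2^{j-1}$, so the step sizes of each phase add up to at least $2/\sigma$.

Let $\rho_j=L^2\bar\alpha^{(j)}/(2\sigma)$. During phase $j$, \eqref{eq:sc} gives $\Delta_{k+1}-\rho_j\leq(1-2\sigma\alpha_k)(\Delta_k-\rho_j)$. Hence a phase that starts with $\Delta_k\leq32\rho_j$ ends with $\Delta_k\leq(1+31e^{-4})\rho_j\leq16\rho_{j-1}$. The first phase starts with $\Delta_1\le32\rho_{J_1}$, because $\bar\alpha^{(J_1)}>1/(16\sigma)$. By induction, the last phase starts with $\Delta_k\leq32\rho_J$. Applying \eqref{eq:classic} to this phase bounds the error by $8\sigma\rho_J+L^2\bar\alpha^{(J)}/2\leq5L^2\bar\alpha^{(J)}$.
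\end{proof}

Prefixed step sizes cannot achieve this. If $B\leq L^2/(2\sigma)$, Remark~\ref{re:pre} applies on the strongly convex class as well, up to a factor of $4$: use $f(x)=L|x|/2+\sigma x^2/2$ on $[-L/(2\sigma),L/(2\sigma)]$ when $B\leq L^2/(8\sigma)$. In that range it gives $\sum_k\alpha_k\leq4B/L^2\leq1/(2\sigma)$, and then $|x_k|\geq|x_1|/2$ for all $k$ on $f(x)=\sigma x^2/2$.

\section{Lower bound for arbitrary step sizes}\label{sec:low}
In this section $f$ is the maximum of finitely many affine functions, called \emph{pieces}. As usual for such functions, $s_k$ is the gradient of a piece that is active at $x_k$. Ties may be broken in any way.

\begin{theorem}\label{th:lower}
Let $N\geq1$, $L,R>0$ and $B\geq LR$. There is a maximum $f$ of finitely many affine functions on some $\mathbb R^n$ with the following properties. It satisfies (H1) and (H2) with $x_1=0$, both for ${\cal C}=\mathbb R^n_+$ and for ${\cal C}=\mathbb R^n$. Moreover, every subgradient sequence that starts at $0$ and uses gradients of active pieces satisfies
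\[
e_N\geq2^{-21}{\cal E}(N,B)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] ${\cal C}=\mathbb R^n_+$ and $\sum_{k\leq N}a_k\leq B$;
\item[(b)] ${\cal C}=\mathbb R^n$ and $a_k\leq B/N$ for all $k\leq N$.
\end{enumerate}
\end{theorem}

Case (a) allows the ascent to be distributed in any way, so it also covers adaptive tolerances. Case (b) shows that Theorem~\ref{th:upper} is sharp for unconstrained problems too.

\subsection{Construction of the function}
The function imitates a binary counter. A step either adds a term to a short sum, which raises $f$, or replaces the last two terms by a new one. Replacements allow long steps without ascent, but each unit of earlier ascent takes part in only logarithmically many of them.

Fix $S\geq2$ and let $m=2^S-1$. Label the nodes of the complete binary tree with $S$ levels by $1,\dots,m$ in post-order: left subtree, right subtree, root. Let ${\rm ch}(v)$ be the set of children of $v$, let $D(v)$ be the subtree rooted at $v$, and let $d_v=|D(v)|$. Then $D(v)=\{v-d_v+1,\dots,v\}$. For $0\leq v<m$ define
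\[
P(v):=\{l:~1\leq l\leq v\mbox{ and the parent of $l$ is larger than }v\}.
\]

\begin{lemma}\label{le:tree}
For $1\leq v<m$ the following hold:
\begin{enumerate}
\item[(i)] the intervals $D(l)$, $l\in P(v)$, partition $\{1,\dots,v\}$, and $|P(v)|\leq S$;
\item[(ii)] $P(v)=P(v-d_v)\cup\{v\}$ and $P(v-1)=P(v-d_v)\cup{\rm ch}(v)$;
\item[(iii)] if $l\in P(v-1)$, then $P(l-d_l)=\{l'\in P(v-1):l'<l\}$, $v-1-l\leq d_l$ and $d_v\leq3d_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
A node $l\leq v-d_v$ has its parent outside $D(v)$, and every node of $D(v)\setminus\{v\}$ has its parent in $D(v)$. This gives (ii). Iterating the first identity in (ii) gives the partition in (i) and the identity in (iii).

The parent of a right child $l$ is $l+1$. So each $l\in P(v)\setminus\{v\}$ is the left child of a proper ancestor of $v$, and $|P(v)|\leq S$. Finally, let $l\in P(v-1)$ have parent $\pi$. Then $l<v\leq\pi\leq l+d_l+1$. Thus $v\in D(\pi)$ and $d_v\leq d_\pi=2d_l+1$.
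\end{proof}

Fix $\gamma>0$, an integer $M\geq1$, and constants
\[
c=\frac1{16S^2},\qquad\theta=2cS=\frac1{8S},\qquad\delta=\sqrt{\frac{c^2S}2}=\frac1{\sqrt{512S^3}},\qquad0<\omega\leq\delta.
\]
For a matrix $w\in\mathbb R^{m\times m}$ define
\[
X_v(w)=c\max_jw_{vj}-8\gamma d_v,\qquad V_v(w)=\sum_{l\in P(v)}X_l(w),\qquad\Phi(w)=\max_{1\leq v,j\leq m}\{V_{v-1}(w)-w_{vj}\}.
\]
Note that $V_0=0$ and $\Phi(0)=0$. A \emph{counter} is a pair of variables $(w,y)\in\mathbb R^{m\times m}\times\mathbb R$. A \emph{block} $z$ consists of $m$ counters $(w^i,y_i)$ and one more variable $t\in\mathbb R$. The vector $x$ consists of $M$ blocks $z_1,\dots,z_M$. Set
\begin{equation}\label{eq:f}
F(z)=\max_{1\leq i\leq m}\{\Phi(w^i)-\delta y_i\}-\omega t,\qquad f(x)=\max\Big\{F(z_1),\dots,F(z_M),-\frac\omega{\sqrt M}\Big\}.
\end{equation}

Expanding the maxima gives the pieces of $f$. A nonconstant piece is specified by a block, a counter in it, an entry $(v,j)$, and one entry in each row $l\in P(v-1)$. It is active only if each of these choices attains the corresponding maximum. Its gradient has squared norm at most $1+c^2S+2\delta^2\leq4$. Also, $f^*=-\omega/\sqrt M$ is attained at the nonnegative unit vector with $t=1/\sqrt M$ in every block and all other variables zero. So (H1) and (H2) hold with $L=2$ and $R=1$.

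A step that uses such a piece is called a step of that block and of that counter, \emph{at node $v$}. If its size is $\alpha$, it increases $w_{vj}$ by $\alpha$, $y$ by $\delta\alpha$ and $t$ by $\omega\alpha$. It decreases one largest entry of each row $l\in P(v-1)$ by $c\alpha$, with truncation at zero when ${\cal C}=\mathbb R^n_+$. No other variable changes.

\subsection{Complexity analysis}
The next lemma is the converse of Lemma~\ref{le:climb} for this function.

\begin{lemma}\label{le:block}
Consider finitely many steps of a subgradient sequence for \eqref{eq:f} that starts at $0$ and uses gradients of active pieces. Assume that either ${\cal C}=\mathbb R^n_+$, or ${\cal C}=\mathbb R^n$ and all $a_k\leq\gamma$. Suppose that a block has $K\leq m-1$ steps, with total ascent $A$. Then $F(z)\geq-\omega t$ in this block at every iterate, and the sizes of its steps add up to at most $768S^3(A+\gamma K)$.
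\end{lemma}
\begin{proof}
Since $K<m$, some counter of the block is never used. Hence at every iterate
\begin{equation}\label{eq:floor}
\max_i\{\Phi(w^i)-\delta y_i\}\geq0,
\end{equation}
which is the first assertion.

Fix a counter $(w,y)$ of the block that has $K'\geq1$ steps, with total ascent $A'$. It suffices to bound the sum of its step sizes by $768S^3(A'+\gamma K')$. Each step changes at most one entry per row, so every row of $w$ always contains a zero.

Let $A_v$ be the largest ascent among the steps of this counter at node $v$, with $A_v=0$ if there are none. Then $\sum_vA_v\leq A'$. Define, from the leaves upwards,
\[
U_v:=\frac1{1-\theta}\Big(A_v+8\theta\gamma d_v+\sum_{l\in{\rm ch}(v)}U_l\Big).
\]
We have $(1-\theta)^{-S}\leq8/7$, $\sum_{l\in D(v)}d_l\leq Sd_v$ and $8\theta S=1$. Unrolling the recursion therefore gives
\begin{equation}\label{eq:U}
U_v\leq\frac87\sum_{l\in D(v)}(A_l+\gamma).
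\end{equation}

We prove by induction on $\nu$ that, just before the $\nu$-th step of the counter,
\begin{equation}\label{eq:inv}
w\geq0,\qquad\mbox{rows $\nu,\dots,m$ of $w$ vanish},\qquad X_l(w)\leq U_l\ \mbox{ for all }l.
\end{equation}
This is clear for $\nu=1$. Assume \eqref{eq:inv}. Let the $\nu$-th step use the entry $(v,j)$, have size $\alpha$, and produce the matrix $w^+$. The piece is active, $w\geq0$, and every row contains a zero. Therefore
\begin{equation}\label{eq:act}
w_{vj}=0,\qquad\Phi(w)=V_{v-1}(w)=\max_{0\leq v'<m}V_{v'}(w).
\end{equation}
If $v>1$, then \eqref{eq:act} and Lemma~\ref{le:tree}(ii) give $X_{v-1}(w)\geq0$, so row $v-1$ does not vanish. Hence $v\leq\nu\leq m-1$, and rows $\nu+1,\dots,m$ of $w^+$ vanish.

Next we bound $\alpha$. Row $v+1$ of $w^+$ contains a zero, so $\Phi(w^+)\geq V_v(w^+)$. The quantity $\Phi(w)-\delta y-\omega t$ equals $f$ before the step and is at most $f$ after it. Using Lemma~\ref{le:tree}(i) and (ii), we obtain
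\begin{align*}
A_v&\geq V_v(w^+)-V_{v-1}(w)-(\delta^2+\omega^2)\alpha\\
&\geq c\alpha-8\gamma d_v-\sum_{l\in{\rm ch}(v)}X_l(w)-(c^2S+2\delta^2)\alpha.
\end{align*}
Since $c^2S+2\delta^2=\theta c$ and $X_l(w)\leq U_l$, it follows that
\begin{equation}\label{eq:step}
c\alpha-8\gamma d_v\leq U_v.
\end{equation}
The only entry of $w$ that increases becomes $w^+_{vj}=\alpha$. So $X_l(w^+)\leq U_l$ for all $l$.

It remains to check that $w^+\geq0$. This is automatic for ${\cal C}=\mathbb R^n_+$. In the other case all $A_l\leq\gamma$, so $U_l\leq3\gamma d_l$ by \eqref{eq:U}. Let $l\in P(v-1)$. By \eqref{eq:act}, $V_{v-1}(w)\geq V_{l-d_l}(w)$. Lemma~\ref{le:tree}(i) and (iii) then give
\[
X_l(w)\geq-\sum_{l'\in P(v-1),\ l'>l}U_{l'}\geq-3\gamma(v-1-l)\geq-3\gamma d_l.
\]
Thus the largest entry of row $l$ is at least $5\gamma d_l/c\geq80\gamma d_l$. By \eqref{eq:step} it decreases by $c\alpha\leq11\gamma d_v\leq33\gamma d_l$, so it stays positive. This completes the induction.

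Finally, let the last step of the counter be at node $v\leq K'$ and have size $\alpha$. Let $T$ be the sum of the sizes of its earlier steps, so that $y=\delta T$ before the last step. At that moment this counter attains the maximum in \eqref{eq:floor}. By \eqref{eq:U}, \eqref{eq:inv} and \eqref{eq:act},
\[
\delta^2T\leq V_{v-1}(w)\leq\sum_{l\in P(v-1)}U_l\leq\frac87(A'+\gamma K').
\]
By \eqref{eq:U} and \eqref{eq:step}, $c\alpha\leq10(A'+\gamma K')$. Since $\delta^2\leq c/32$, we conclude that
\[
T+\alpha\leq\frac1{\delta^2}\Big(\frac87+\frac{10}{32}\Big)(A'+\gamma K')\leq768S^3(A'+\gamma K').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Replacing $f$ by $(LR/2)f(\cdot/R)$ and rescaling the step sizes reduces the theorem to $L=2$, $R=1$ and $B\geq2$. For each of the two terms of \eqref{eq:E} we give a function on which $e_N$ is at least $2^{-20}$ times that term. The function belonging to the larger term then proves the theorem.

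For the first term we use the classical example \cite{NY}: $f(x)=2\max\{-x^{(1)},\dots,-x^{(N+1)},-1/\sqrt{N+1}\}$, where $x^{(i)}$ are the coordinates of $x\in\mathbb R^{N+1}$. Its minimum is attained at a nonnegative unit vector. Each step changes at most one coordinate, so $f(x_k)\geq0$ for $k\leq N+1$. Hence $e_N\geq2/\sqrt{N+1}$.

For the second term we use \eqref{eq:f} with
\[
\gamma=\frac BN,\qquad M=\lfloor B^2\rfloor,\qquad S=\Big\lceil\log\Big(2+\frac{2N}M\Big)\Big\rceil,\qquad\omega=\frac{\sqrt M}{3072S^3B}\leq\delta.
\]
In both cases (a) and (b), the quantities $A+\gamma K$ of the $M$ blocks add up to at most $2B$. So some block has $A+\gamma K\leq2B/M$. In particular $K\leq2N/M\leq m-1$, and Lemma~\ref{le:block} applies. In this block, at every iterate,
\[
t\leq\omega\cdot768S^3\cdot\frac{2B}M=\frac1{2\sqrt M}.
\]
It follows that $f(x_k)\geq-\omega/(2\sqrt M)$ for $k\leq N+1$, and therefore
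\[
e_N\geq\frac\omega{2\sqrt M}=\frac1{6144S^3B}.
\]
Let $u=LR\sqrt N/B=2\sqrt N/B$. Then $2N/M\leq u^2$, so $S\leq1+\log(2+u^2)\leq3\log(2+u)$. Since $4\cdot27\cdot6144<2^{20}$, we obtain $e_N\geq2^{-20}L^2R^2/(B\log^3(2+u))$.
\end{proof}

We end by collecting the consequences for step size rules. Guarantees below refer to all problems satisfying (H1) and (H2), in all dimensions, and to all choices of subgradients.

\begin{corollary}
Fix $L$ and $R$.
\begin{enumerate}
\item[(i)] A rule that guarantees $e_N=O(1/\sqrt N)$ has worst-case total ascent $\Omega(\sqrt N)$.
\item[(ii)] The rates in Theorem~\ref{th:any} are optimal among all rules with $a_k\leq k^{-p}$.
\item[(iii)] For a fixed bound $B\geq LR$ on the total ascent, the least number of iterations that guarantees error $\epsilon$ is $\exp\big(\Theta\big((L^2R^2/(B\epsilon))^{1/3}\big)\big)$ as $\epsilon\to0$. In particular, no line search with a prescribed summable sequence of tolerances has polynomial complexity.
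\end{enumerate}
\end{corollary}
\begin{proof}
For (i), let $B$ be the larger of $LR$ and the worst-case total ascent in $N$ steps, which we may assume finite. Let $u=LR\sqrt N/B$. By Theorem~\ref{th:lower}, $u/\log^3(2+u)$ is bounded, and hence so is $u$. For (ii), apply Theorem~\ref{th:lower} with $B=\sum_{k\leq N}k^{-p}$ and $N$ large. For (iii), note that ${\cal E}(N,B)$ has order $L^2R^2/(B\log^3N)$ for fixed $B$ and large $N$, and combine Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\section{Conclusions}\label{sec:con}
To guarantee accuracy $\epsilon$ in polynomially many iterations, the subgradient method must be allowed a total ascent of order at least $L^2R^2/(\epsilon\log^3(LR/\epsilon))$. This amount suffices with a climbing line search. Under strong convexity any positive amount suffices for the rate $O(1/N)$.

The results concern worst-case orders. The constants, especially in Theorem~\ref{th:sc}, are far from practical, and we make no claim about numerical performance. We have counted iterations; by Lemma~\ref{le:wd}, each one costs at most logarithmically many function values. The lower bound does not cover methods that aggregate subgradients or compute a special element of the subdifferential. We have not determined the exact order for $B<LR$, nor whether case (a) of Theorem~\ref{th:lower} holds without constraints.

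\begin{thebibliography}{99}
\small
\bibitem{AO} A. Asl and M. L. Overton, Analysis of the gradient method with an Armijo--Wolfe line search on a class of non-smooth convex functions, \emph{Optim. Methods Softw.} 35 (2020), 223--242.
\bibitem{FGSS} O. P. Ferreira, G. N. Grapiglia, E. M. Santos and J. C. O. Souza, A subgradient method with non-monotone line search, arXiv:2204.10009, 2022.
\bibitem{Flat} L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt and H. Rauhut, Flatland: the adventures of gradient descent with large step sizes, arXiv:2606.06722, 2026.
\bibitem{Gold} A. A. Goldstein, On steepest descent, \emph{SIAM J. Control} 3 (1965), 147--151.
\bibitem{GS} G. N. Grapiglia and E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072, 2019.
\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, \emph{SIAM J. Numer. Anal.} 23 (1986), 707--716.
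\bibitem{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, arXiv:1812.05217, 2018.
\bibitem{KS} G. Kornowski and O. Shamir, Gradient descent's last iterate is often (slightly) suboptimal, arXiv:2604.13870, 2026.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{SS} E. W. Sachs and S. M. Sachs, Nonmonotone line searches for optimization algorithms, \emph{Control Cybernet.} 40 (2011), 1059--1075.
\bibitem{Shor} N. Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}, Springer, 1985.
\bibitem{Wolfe} P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, \emph{Math. Programming Stud.} 3 (1975), 145--173.
\bibitem{ZG} M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134, 2023.
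\bibitem{ZH} H. Zhang and W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, \emph{SIAM J. Optim.} 14 (2004), 1043--1056.
\end{thebibliography}
\end{document}
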